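# Consistency and Inconsistency of Maximum Likelihood for Coalescent-based Species Tree Estimation from Multilocus Data

Claude

*Autonomous unpublished manuscript*

**Abstract–** Maximum likelihood (ML), with gene trees integrated out, is the standard against which faster species tree methods such as SVDQuartets are judged. We ask when it is statistically consistent for multilocus data. We assume a correctly specified multispecies coalescent with a fixed number of species, one sequence per species, a molecular clock, a known reversible substitution model, and an unknown population size on each branch. For five or more species and $N$ loci of $n$ sites each, we prove that ML is consistent for every rooted species tree if and only if $(\log n)/N\to0$. The failure has a simple form. With two or more sufficiently long loci, ML returns only trees whose internal nodes can be grouped into adjacent pairs, with at most one node left over. This excludes almost all large Yule trees, whatever their branch lengths. For a rapid radiation with an excluded shape, internal branches of order $\delta$, and $n$ above a fixed power of $1/\delta$, the number of loci that ML needs is of exact order $\delta^{-1}\log n$. It therefore increases with locus length, and ML can fail at polynomial lengths where a simple distance rule succeeds. In contrast, Bayesian inference with a fixed prior of full support, and ML with bounded parameters, are consistent for all locus lengths.

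---

Phylogenomic data sets grow in two directions, the number of loci and the number of sites per locus. Under the multispecies coalescent (MSC) both kinds of growth add information, and a correctly specified likelihood analysis is expected to benefit from both. The well-known inconsistency results for likelihood concern concatenated and partitioned analyses, which ignore the coalescent (Roch and Steel, 2015; Roch et al., 2019). The full likelihood, which integrates over gene trees, has instead served as the benchmark for other methods (Shi and Yang, 2018; Zhu and Yang, 2021).

Wascher and Kubatko (2019) examined this benchmark alongside SVDQuartets (Chifman and Kubatko, 2014). Adapting an argument of Truszkowski and Goldman (2016), they established consistency of ML for four taxa when each site has its own gene tree. The published version of their paper leaves ML for general multilocus data open (Wascher and Kubatko, 2021). When all loci have the same fixed length, the data are multinomial and classical theory applies; see Zhu and Yang (2021) for three species and Steel (2013) for Bayesian inference. That theory does not cover loci whose lengths grow.

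There is a reason for caution. If gene trees are observed exactly and all populations have the same size, the ML tree is the maximum tree, which is consistent (Liu et al., 2010b; Mossel and Roch, 2010). If population sizes differ, Liu et al. (2010a) observed that the likelihood of exact gene trees is unbounded, since a branch and its population can shrink together around one coalescence. Normal mixtures have a similar defect (Kiefer and Wolfowitz, 1956), which very small lower bounds on the scales repair (Tanaka and Takemura, 2006). The likelihood of sequence data is a probability, so it is always bounded. Here we determine how much of the singularity survives in it, and what this does to the estimated topology.

Let $S$ be a rooted binary tree on $M\ge3$ species, with one sequence sampled from each. An internal node $v$ has descendant species $L_v$ and age $\tau_v>0$. The population above $v$ occupies the time interval $I_v=[\tau_v,\tau_{v^+})$, where $v^+$ is the parent of $v$, $\tau_v<\tau_{v^+}$, and $\tau_{v^+}=\infty$ for the root. In this population each pair of lineages coalesces at rate $\lambda_v=2/\theta_v\in(0,\infty)$, where $\theta_v$ is the population size parameter. We write $\sigma=(S,\tau,\lambda)$, and $\tau_{xy}$ for the divergence time of species $x$ and $y$.

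A gene tree $g$ is determined by its pairwise coalescence times $t_{xy}$, and we put $\|g-g'\|=\max_{x,y}|t_{xy}-t'_{xy}|$. Let $dg$ be Lebesgue measure on the $M-1$ coalescence times, summed over ranked topologies. The MSC distribution $\mu_\sigma$ has density (Rannala and Yang, 2003)

$$f_\sigma(g)=\mathbf 1\{t_{xy}\ge\tau_{xy}\text{ for all }x,y\}\prod_v\lambda_v^{e_v}e^{-\lambda_vA_v},\qquad A_v=\int_{I_v}\binom{j_v(t)}2dt. \tag{1}$$

Here $j_v(t)$ is the number of lineages ancestral to $L_v$ at time $t$, and $e_v$ counts the coalescences during $I_v$ whose descendants lie in $L_v$. Formula (1) remains a probability density when some branches have length zero.

Sites evolve independently on $g$ under a known stationary, time-reversible nucleotide model with positive rates, such as JC69. Let $p_g$ be the site pattern distribution. A locus of $n$ sites has distribution $P^n_\sigma=\int p_g^{\otimes n}f_\sigma(g)\,dg$. For independent loci $X_1,\dots,X_N$ of lengths $n_1,\dots,n_N$, define

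$$\mathcal L(\sigma)=\sum_{i=1}^N\log P_\sigma^{n_i}(X_i),\qquad \mathcal L(S)=\sup_{\tau,\lambda}\mathcal L(S,\tau,\lambda). \tag{2}$$

An *ML topology* is a maximizer of $\mathcal L(S)$. The true species tree is $\sigma_0=(S_0,\tau^0,\lambda^0)$, and we abbreviate $f_{\sigma_0}$ and $P_{\sigma_0}$ to $f_0$ and $P_0$. ML is *consistent* at $\sigma_0$ if the probability that $S_0$ is the unique ML topology tends to 1 as $N\to\infty$.

**Theorem 0.1 (Main result).** *Let $M\ge5$, and let each of the $N$ loci have $n=n(N)$ sites. ML is consistent at every species tree on $M$ species if and only if $(\log n)/N\to0$.*

Our bounds are uniform over the class $\mathcal C_K$ of true trees whose ages and rates all lie in $[1/K,K]$. Every species tree belongs to such a class, and the supremum in (2) is not restricted to it. We write $\delta$ for the shortest internal branch length of $\sigma_0$, and $\Delta$ for the time between its youngest speciation and its root. Positive constants $c$ and $C$ may change from line to line. They depend only on $M$, $K$ and the substitution model.

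We use four properties of that model, with $d_{TV}$ denoting total variation distance.

* **(P1)** If two sequences coalesce at time $t$, they differ at a site with probability $q(t)$, where $q'(t)\ge ce^{-Ct}$.
* **(P2)** If all coalescence times of $g$ are at least $1/(2K)$, every entry of $p_g$ is at least $c$.
* **(P3)** If $g$ and $g'$ have the same topology, then $d_{TV}(p_g,p_{g'})\le C\|g-g'\|$.
* **(P4)** If $g\wedge h$ is the tree with times $\min(t_{xy},h)$, then $d_{TV}(p_g,p_{g\wedge h})\le Me^{-ch}$.

Property (P1) follows from the spectral decomposition of a reversible chain. Properties (P2) and (P3) hold because transition probabilities are bounded below away from time zero and are Lipschitz in time. For (P4), positive rates let us represent the process as including resets to the stationary distribution at a constant rate. If the ancestral line of every leaf has a reset during $[0,h]$, the tree above time $h$ has no effect.

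## Loci of Subexponential Length

### *Consistency and Order of Convergence for Maximum Likelihood*

The positive result holds for any number of taxa and for unequal locus lengths.

**Theorem 0.2 (Consistency).** *Let $\sigma_0\in\mathcal C_K$ and $n_{\max}=\max_in_i$. The probability that $S_0$ is not the unique ML topology is at most*

$$(2Nn_{\max})^C\exp(-cN\delta^2).$$

*If every $n_i\ge\delta^{-3}$, then $\delta^2$ may be replaced by $\delta$. In particular, ML is consistent whenever $\log n_{\max}=o(N)$.*

The proof uses the bracketing method (Wong and Shen, 1995). We separate the wrong trees from the true one by comparing triples, as in Steel (2013), and then cover the noncompact parameter space. Let $H^2(P,P')=1-\sum\sqrt{PP'}$ be the squared Hellinger distance.

**Lemma 0.3.** *If $\sigma$ has topology $S\ne S_0$, possibly with branches of length zero, then $H^2(P_0^n,P_\sigma^n)\ge c\delta^2$ for all $n\ge1$. If $n\ge\delta^{-3}$, then $H^2(P_0^n,P_\sigma^n)\ge c\delta$.*

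*Proof.* Choose species such that $S_0$ displays $xy|z$ and $S$ displays $xz|y$. Under $\sigma$, the times $t_{xy}$ and $t_{zy}$ have the same distribution. Under $\sigma_0$,

$$t_{zy}\ge\tau^0_{zy}\ge\tau^0_{xy}+\delta,\qquad \mathbb P_0(t_{xy}\le\tau^0_{xy}+\delta/2)\ge c\delta .$$

Moreover, conditional on $t_{xy}\ge\tau^0_{zy}$, the time $t_{xy}$ has the distribution of $t_{zy}$. By (P1),

$$\mathbb E_0[q(t_{zy})-q(t_{xy})]\ \ge\ \mathbb P_0(t_{xy}<\tau^0_{zy})\,\big(\mathbb E_0q(t_{zy})-q(\tau^0_{zy})\big)\ \ge\ c\delta. \tag{3}$$

The corresponding expectation under $\sigma$ is zero. The first site alone therefore gives $d_{TV}\ge c\delta$, and $H^2\ge d_{TV}^2/2$ proves the first claim.

Now let $n\ge\delta^{-3}$. Let $F$ be the event that the proportion of sites at which $x$ and $y$ differ is below the midpoint of $q(\tau^0_{xy}+\delta/2)$ and $q(\tau^0_{xy}+\delta)$. Define $F'$ for $z$ and $y$ using the same threshold. Hoeffding's inequality gives $\mathbb P_0(F)\ge c\delta(1-e^{-c/\delta})$ and $\mathbb P_0(F')\le e^{-c/\delta}$, whereas $\mathbb P_\sigma(F)=\mathbb P_\sigma(F')$. The square roots of the two probabilities of any event differ by at most $\sqrt2H$. Hence

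$$2\sqrt2H\ge\sqrt{\mathbb P_0(F)}-\sqrt{\mathbb P_0(F')}\ge c\sqrt\delta$$

when $\delta$ is below a constant. For larger $\delta$ the first claim suffices. □

**Lemma 0.4.** *For $0<\epsilon<1$, the parameters of any topology can be divided into at most $(2n_{\max}/\epsilon)^C$ cells so that $d_{TV}(P^n_\sigma,P^n_{\sigma'})\le\epsilon$ whenever $\sigma$ and $\sigma'$ share a cell and $n\le n_{\max}$.*

*Proof.* Take a small $\beta>0$ and set $h=\beta^{-1/2}$. Put $a_v=\min(\tau_v,h)$, $d_v=\min(\tau_{v^+},h)-a_v$ and $\ell_v=\lambda_vd_v$. To generate $g\wedge h$, run a coalescent of pair rate 1 for time $\ell_v$ in population $v$. Place an event occurring at time $u$ of this run at age $a_v+d_vu/\ell_v$. Finally, join all remaining lineages at age $h$.

Divide the range of each $a_v$ into intervals of length at most $\beta$. Divide the range of each $\ell_v$ into $[\beta^{-2},\infty)$ and intervals of length at most $\beta^2$. This gives at most $(C\beta^{-6})^{M-1}$ cells.

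For two parameters in one cell, work from the leaves to the root, using the same coalescent run in each population as long as the incoming lineages agree. There are three cases.

1. If $\ell_v,\ell'_v\ge\beta^{-2}$, the run reaches one lineage by time $1/\beta$, except with probability $2\beta$. All fractions $u/\ell_v$ and $u/\ell_v'$ are then at most $\beta$.
2. If $\ell_v,\ell_v'\le\beta$, there is no event, except with probability $C\beta$.
3. Otherwise, no event falls between $\ell_v$ and $\ell_v'$, except with probability $C\beta^2$. Earlier events satisfy $|u/\ell_v-u/\ell'_v|\le\beta^2/\max(\ell_v,\ell_v')\le\beta$.

Thus, except with probability $C\beta$, the two truncated trees have the same topology and are within distance $4h\beta$. By (P3) and (P4),

$$d_{TV}(P^n_\sigma,P^n_{\sigma'})\le C\beta+Cn(h\beta+e^{-ch})\le Cn\sqrt\beta .$$

Take $\beta=(\epsilon/(Cn_{\max}))^2$. □

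*Proof of Theorem 0.2.* Site pattern counts are sufficient, so we may regard $P^{n_i}_\sigma$ as a distribution on at most $T=(n_{\max}+1)^{4^M}$ points. Apply Lemma 0.4 with $\epsilon=1/(TN^2)$.

Fix a cell of a wrong topology and a point $\sigma'$ in it. The function $U_i=P^{n_i}_{\sigma'}+\epsilon$ dominates $P_\sigma^{n_i}$ for every $\sigma$ in the cell. By Cauchy–Schwarz and Lemma 0.3,

$$\mathbb E_0\sqrt{U_i(X_i)/P_0^{n_i}(X_i)}\le1-H^2(P_0^{n_i},P_{\sigma'}^{n_i})+\sqrt{\epsilon T}\le1-c\delta^2+1/N. \tag{4}$$

By independence and Markov's inequality, the supremum of $\mathcal L$ over the cell is at least $\mathcal L(\sigma_0)$ with probability at most $\exp(1-cN\delta^2)$. Summing over cells and wrong topologies proves the bound. The second part of Lemma 0.3 gives the version with $\delta$. □

## Long Loci

### *Inconsistency of Maximum Likelihood*

**Definition 0.5 (Paired trees).** An internal branch is a branch joining two internal nodes, the root being an internal node. Let $\nu(S)$ be the largest number of internal branches of $S$ no two of which share a node. Put $m=\lfloor(M-1)/2\rfloor$, so that $\nu(S)\le m$. We call $S$ *paired* if $\nu(S)=m$.

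The smallest unpaired tree is $(((1,2),(3,4)),5)$, whose three internal branches meet at one node.

**Theorem 0.6 (Long loci force a paired tree).** *There is a constant $C_0$ with the following property. Suppose that $\sigma_0\in\mathcal C_K$, that $N\ge2$ loci have $n$ sites each, and that*

$$\log n\ge C_0(N\Delta+\log N). \tag{5}$$

*Then, with probability at least $1-C/\log n$, every unpaired topology $S$ satisfies*

$$\mathcal L(S)\le\max_{S'}\mathcal L(S')-\tfrac14\log n .$$

*On this event every ML topology is paired.*

The idea is that $n$ sites locate a coalescence time to within about $n^{-1/2}$. A branch of that length with a very small population, placed over the coalescence, multiplies the likelihood by about $\sqrt n$. Two such branches cannot share a node, because distinct coalescences are much farther apart. Each gain therefore uses up two internal nodes, and ML prefers the shapes that allow the most gains.

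To make this precise, set

$$W=N\log n,\qquad\eta=W^{-3},\qquad r=W^{C_1}n^{-1/2},$$

where $C_1$ is fixed in the next lemma. In Lemmas 0.7–0.9 we assume that $n$ exceeds a large constant and that $r\le W^{-10}$. In particular, $\log W\le\log n$.

Let $g_i$ be the true gene tree of locus $i$. We call the $N(M-1)$ coalescence times of $g_1,\dots,g_N$ the *true times*, and list them as $t_1<t_2<\cdots$. Define

$$R_i(g)=p_g^{\otimes n}(X_i)\big/p_{g_i}^{\otimes n}(X_i),\qquad B_i=\{g:\|g-g_i\|\le r\}.$$

**Lemma 0.7.** *For a suitable $C_1$ and any $N\ge1$, the following hold together with probability at least $1-C/W$.*

* *(a) All true times are at most $C\log W$, and any two differ by more than $4\eta$.*
* *(b) At most $C(N\Delta+\log W)$ true times are below $\tau^0_{\rm root}$, and $t_m\le\tau^0_{\rm root}+C(\log W)/N$.*
* *(c) For each $i$, $R_i(g)\le W^C$ for all $g$, $R_i(g)\ge W^{-C}$ if $\|g-g_i\|\le n^{-1/2}$, and $R_i(g)\le e^{-W^2}$ if $g\notin B_i$.*

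*Proof.* (a) Gene tree heights have an exponential tail, and $N\le W$. This gives the first claim. The total coalescence rate in a locus is at most $C$, so the probability that some two true times are within $4\eta$ is at most $CN^2\eta\le C/W$.

We note a consequence. If $g\in B_i$, each of the $M-1$ disjoint windows of radius $r$ around the times of $g_i$ contains exactly one time of $g$. So $g$ has the ranked topology of $g_i$, and $B_i$ is a cube of side $2r$.

(b) The number of true times below $\tau^0_{\rm root}$ is stochastically dominated by a Poisson variable of mean $CN\Delta$, and a Chernoff bound gives the first claim. Above $\tau^0_{\rm root}$, every locus has at least two lineages until $m$ coalescences have occurred in total. Until then the combined rate is at least $N/K$, so each waiting time exceeds $K(\log W)/N$ with probability at most $1/W$.

(c) Let $\hat p_i$ be the observed pattern frequencies at locus $i$. By Hoeffding's inequality, with probability at least $1-CN/W^2$, every entry of every $\hat p_i-p_{g_i}$ has absolute value at most $\sqrt{(\log W)/n}$. In terms of Kullback–Leibler divergence,

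$$\log R_i(g)=n\,\mathrm{KL}(\hat p_i\|p_{g_i})-n\,\mathrm{KL}(\hat p_i\|p_g).$$

Since $\mathrm{KL}(\hat p\|p)\le\sum(\hat p-p)^2/p$, (P2) gives $n\,\mathrm{KL}(\hat p_i\|p_{g_i})\le C\log W$. By (P3), the same bound holds for $n\,\mathrm{KL}(\hat p_i\|p_g)$ when $\|g-g_i\|\le n^{-1/2}$. This proves the first two claims.

If $g\notin B_i$, some pairwise time of $g$ differs by more than $r$ from that of $g_i$. By (a) and (P1), $d_{TV}(p_g,p_{g_i})\ge rW^{-C}$, with $C$ independent of $C_1$. For $C_1$ large enough, it follows that $d_{TV}(\hat p_i,p_g)\ge W/\sqrt n$. Pinsker's inequality then gives $\log R_i(g)\le C\log W-2W^2\le-W^2$. □

We now work on the event of Lemma 0.7. Put

$$Q_i(\sigma)=\int R_if_\sigma\,dg,\qquad Q(\sigma)=\prod_iQ_i(\sigma),\qquad Z_i=\int_{B_i}R_i\,dg,\qquad Q_*=\prod_iZ_if_0(g_i).$$

The difference $\mathcal L(\sigma)-\log Q(\sigma)$ does not depend on $\sigma$, and $Q_*$ will be our reference value. By (1) and Lemma 0.7,

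$$W^{-C}n^{-(M-1)/2}\le Z_if_0(g_i)\le W^Cn^{-(M-1)/2},\qquad Q_*\ge e^{-CW}. \tag{6}$$

Call the population above an internal node $v$ of $\sigma$ *short* if $I_v$ has length less than $\eta$, and *long* otherwise. A true time is *caught* if it is within $r$ of $I_v$ for some short $v$. Let $s(\sigma)$ be the number of caught times if $\mu_\sigma(B_i)>0$ for all $i$, and let $s(\sigma)=0$ otherwise.

**Lemma 0.8 (Upper bound).** *Let $N\ge2$. With probability at least $1-C/W$, every species tree $\sigma=(S,\tau,\lambda)$ satisfies*

$$Q(\sigma)\le W^Cn^{s(\sigma)/2}Q_*\qquad\text{and}\qquad s(\sigma)\le\nu(S).$$

*Proof.* Assign to each caught time one short branch that catches it. Two times assigned to the same branch, or to branches sharing a node, would be within $2\eta+2r\le4\eta$ of each other. Lemma 0.7(a) excludes this, so $s(\sigma)\le\nu(S)$. The likelihood bound takes four steps.

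*Step 1: bounding the rates in long populations.* Let $Q_i^B=\int_{B_i}R_if_\sigma\,dg$. Lemma 0.7(c) gives $Q_i^B\le W^C\mu_\sigma(B_i)$ and $Q_i\le Q_i^B+e^{-W^2}$. Therefore

$$Q(\sigma)\le\prod_iQ_i^B+e^{CW-W^2}\le\prod_iQ_i^B+Q_* .$$

If $\mu_\sigma(B_i)\le e^{-W^2}$ for some $i$, the product is also at most $Q_*$ and we are done. So assume that $\mu_\sigma(B_i)>e^{-W^2}$ for all $i$. In particular, all ages in $\sigma$ are at most $C\log W$.

Let $v$ be long. The interval $[\tau_v-r,\tau_v+\eta+r]$ contains at most one true time. As $N\ge2$, some locus $i$ has no time in it, and then no tree in $B_i$ has a coalescence during $[\tau_v,\tau_v+\eta]$. At least two lineages always enter population $v$, so $\mu_\sigma(B_i)\le e^{-\lambda_v\eta}$. Hence

$$\lambda_v\le W^5\quad\text{for every long }v. \tag{7}$$

*Step 2: loci with a caught time.* Let $s_i$ be the number of caught times at locus $i$, and let $J=\{i:s_i>0\}$. Then $|J|\le m$.

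A tree in $B_i$ has a coalescence within $r$ of each of the $M-1-s_i$ uncaught times of $g_i$. These windows are disjoint and meet no short population. By (7), the conditional probability of a coalescence in any one of them, given the process up to its start, is at most $M^2W^5r$. Thus $\mu_\sigma(B_i)\le(M^2W^5r)^{M-1-s_i}$, and (6) gives

$$Q_i^B\le W^Cn^{s_i/2}Z_if_0(g_i)\qquad(i\in J). \tag{8}$$

*Step 3: the remaining loci.* For $i\notin J$ we use $Q_i^B\le Z_i\sup_{B_i}f_\sigma$. We cannot afford a factor $W^C$ for each of these loci, so we compare $\sigma$ with a single rounded tree $\sigma'$ of the same topology:

$$\tau'_v=\max\{0,\;W^{-10}(\lfloor W^{10}\tau_v\rfloor-1)\},\qquad
\lambda'_v=\begin{cases}W^{-2}\lceil W^2\lambda_v\rceil,&v\text{ long},\\ W^{-2},&v\text{ short}.\end{cases}$$

By Step 1, $\sigma'$ belongs to a nonrandom set $\Gamma$ of at most $W^C$ species trees, some with branches of length zero. We claim that

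$$\prod_{i\notin J}\sup_{B_i}f_\sigma\le W^C\prod_{i\notin J}f_{\sigma'}(g_i). \tag{9}$$

Take any $\tilde g_i\in B_i$ with $f_\sigma(\tilde g_i)>0$, for $i\notin J$. We compare the three kinds of factors in (1).

First, the indicator in $f_{\sigma'}(g_i)$ equals 1, because $t_{xy}(g_i)\ge\max(0,\tau_{xy}-r)\ge\tau'_{xy}$.

Second, consider the rate factors. Every coalescence of $\tilde g_i$ lies in a long population $v$ of $\sigma$. If the corresponding true time is more than $3W^{-10}$ from every age in $\sigma$, that coalescence of $g_i$ lies in population $v$ of $\sigma'$, and $\lambda_v\le\lambda'_v$. By Lemma 0.7(a), at most $M-1$ true times over all loci violate this condition. Each of them contributes a ratio of at most $W^5/W^{-2}$.

Third, consider the exponential factors. Corresponding times and ages differ by at most $2W^{-10}$, so $A_v(\sigma',g_i)\le A_v(\sigma,\tilde g_i)+CW^{-10}$. Also $A_v(\sigma',g_i)\le C\log W$. For both long and short $v$, it follows that

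$$\lambda_v'A_v(\sigma',g_i)\le\lambda_vA_v(\sigma,\tilde g_i)+CW^{-5}+CW^{-2}\log W .$$

The errors sum to at most $C$ over all populations and the $N\le W$ loci. This proves (9).

*Step 4: a union bound.* For a fixed $\sigma'\in\Gamma$ and a fixed set $J$ of at most $m$ loci, the variable $\prod_{i\notin J}f_{\sigma'}(g_i)/f_0(g_i)$ has unconditional expectation at most 1. There are at most $W^C$ such pairs $(\sigma',J)$. By Markov's inequality, with probability at least $1-1/W$ all these variables are at most $W^{C+1}$. Together with (8) and (9), this gives $\prod_iQ_i^B\le W^Cn^{s(\sigma)/2}Q_*$ simultaneously for all the $\sigma$ remaining after Step 1. □

The next lemma shows that some species tree always collects all $m$ gains.

**Lemma 0.9 (Lower bound).** *On the event of Lemma 0.7, there is a species tree $\sigma$ with positive branch lengths such that*

$$Q(\sigma)\ge W^{-C}e^{-CN\Delta}\,n^{m/2}\,Q_* .$$

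*Proof.* For $j\le m$, let $D_j$ be the set of species descended from the coalescence at time $t_j$. We build $\sigma$ from $M$ singleton groups in $m$ steps, so that after step $j$ each of $D_1,\dots,D_j$ lies within one group.

Before step $j$ there are $M-2(j-1)\ge3$ groups. The set $D_j$ is the union of two sets, each a singleton or one of $D_1,\dots,D_{j-1}$. We can therefore choose two distinct groups whose union contains $D_j$. Join them at a node $v_j$ of age $t_j-n^{-1/2}$, and join the result to a third group at age $t_j+n^{-1/2}$. If two groups remain after step $m$, join them at age $t_m+\eta$. By Lemma 0.7(a), all branch lengths are positive. Set $\lambda_{v_j}=\sqrt n/N$, and give every other population the rate $\lambda^0_{\rm root}$. For every gene tree,

$$\sum_j\lambda_{v_j}A_{v_j}\le C/N. \tag{10}$$

Suppose first that locus $i$ contains $s_i\ge1$ of the times $t_1,\dots,t_m$. Every $g$ with $\|g-g_i\|<n^{-1/2}$ has positive density under $\sigma$: a coalescence near one of these $t_j$ lies in population $v_j$, and all others lie in the root population. By (10) and Lemma 0.7(a), $f_\sigma(g)\ge W^{-C}n^{s_i/2}$ on this cube. Integrating over it, and using Lemma 0.7(c) and (6), we obtain

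$$Q_i(\sigma)\ge W^{-C}n^{s_i/2}Z_if_0(g_i). \tag{11}$$

There are at most $m$ such loci, and their $s_i$ sum to $m$.

For any other locus $i$, all coalescences of every $g\in B_i$ lie in the root population of $\sigma$. Let $t^*=\max(\tau^0_{\rm root},t_m+\eta)$. The internal populations other than the $v_j$ begin after $t_1\ge\min_v\tau_v^0$. By (10) and Lemma 0.7(b), times below $t^*$ thus contribute at most $C(\Delta+(\log W)/N)$ to $\sum_v\lambda_vA_v$. Above $t^*$, both $\sigma$ and $\sigma_0$ have a single population with the same rate, so the contributions for $(\sigma,g)$ and $(\sigma_0,g_i)$ differ by at most $Cr\le C/N$.

The rate factors in $f_\sigma(g)$ and $f_0(g_i)$ agree, except for the coalescences of $g_i$ below $\tau^0_{\rm root}$. If there are $k_i$ of these, then

$$Q_i(\sigma)\ge Z_i\inf_{B_i}f_\sigma\ge K^{-2k_i}\,e^{-C(\Delta+(\log W)/N)}\,Z_if_0(g_i). \tag{12}$$

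Lemma 0.7(b) gives $\sum_ik_i\le C(N\Delta+\log W)$. Multiplying (11) and (12) over the loci proves the lemma. □

*Proof of Theorem 0.6.* By enlarging the constant in the probability bound, we may assume that $n$ is large and that $\log\log n\le(\log n)/C_0$. Then (5) gives $\log W\le2(\log n)/C_0$, so $r\le W^{-10}$ if $C_0$ is large. An unpaired $S$ has $\nu(S)\le m-1$. By Lemmas 0.8 and 0.9, with probability at least $1-C/W$, every such $S$ satisfies

$$\mathcal L(S)-\max_{S'}\mathcal L(S')\le-\tfrac12\log n+C(N\Delta+\log W)\le\Big(-\tfrac12+\tfrac{3C}{C_0}\Big)\log n. \tag{13}$$

The constant $C$ in (13) does not depend on $C_0$, so we may take $C_0\ge12C$. □

*Proof of Theorem 0.1.* Sufficiency follows from Theorem 0.2. For necessity, suppose that $(\log n)/N\ge\rho>0$ along a subsequence. Every topology has parameters in $\mathcal C_2$ with $C_0\Delta<\rho$, and for these (5) eventually holds along the subsequence. If $S_0$ is unpaired, the probability that it is an ML topology tends to zero along that subsequence.

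Call a clade of shape $((w,x),(y,z))$ a *balanced quartet*. Its two cherry nodes have the same unique internal neighbor, so any set of disjoint internal branches misses at least one of them. A tree is therefore unpaired if it has two balanced quartets, or if it has one and $M$ is odd. This covers $M=5$ and all $M\ge7$.

For $M=6$, take $S_0=(((1,2),(3,4)),(5,6))$, with $(5,6)$ strictly the youngest node. With probability tending to 1, the coalescence at $t_1$ joins 5 and 6. Suppose that $\sigma$ has topology $S_0$ and $s(\sigma)=2$. Any two disjoint internal branches of $S_0$ include the branch from $(5,6)$ to the root, so this branch is short. Since every $\mu_\sigma(B_i)>0$, we have $\tau_{56}\le t_1+r$. The root then has age at most $t_1+r+\eta$, so only $t_1$ can be caught, which is a contradiction. Hence $s(\sigma)\le1=m-1$ for every $\sigma$ with topology $S_0$, and (13) applies to $S_0$. □

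### *Extent of the Error and Comparison with a Distance Method*

For any fixed species tree and any fixed $N\ge2$, condition (5) holds once the loci are long enough. The resulting error is not confined to the root or to short branches.

**Corollary 0.10.** *Suppose that $S_0$ has $b$ balanced quartets. Under the hypotheses of Theorem 0.6, with probability at least $1-C/\log n$, every ML topology lacks at least $b-2$ of the unrooted splits of $S_0$.*

*Proof.* Assume $b\ge3$. Each balanced quartet of $S_0$ determines three splits, and these $3b$ splits are distinct. If a tree displays all three splits of a quartet, it has that balanced quartet as a clade unless its root lies on one of the six branches inside the quartet. The root can lie inside at most one quartet, and a paired tree has at most one balanced quartet. So a paired tree retains all three splits for at most two of the $b$ quartets. □

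Under the Yule model, $b/M\to1/30$ in probability as $M\to\infty$. This is the law of large numbers for subtree counts in random binary search trees (Flajolet et al., 1997). Thus, for almost all large Yule topologies and any choice of branch lengths and population sizes, sufficiently long loci make ML miss a fixed fraction of the splits.

For rapid radiations, our upper and lower bounds on the number of loci have the same order.

**Corollary 0.11.** *Fix $\kappa\ge1$, and consider $\sigma_0\in\mathcal C_K$ with $S_0$ unpaired and $\Delta\le\kappa\delta$. There are constants $a,c_2,C_2>0$, depending also on $\kappa$, such that the following hold as $n\to\infty$ with $n\ge\delta^{-a}$ and all loci of length $n$.*

* *(a) If $2\le N\le c_2\delta^{-1}\log n$, the probability that $S_0$ is an ML topology tends to 0.*
* *(b) If $N\ge C_2\delta^{-1}\log n$, the probability that $S_0$ is the unique ML topology tends to 1.*

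*Proof.* Take $a=3\max(1,C_0)$ and $c_2=1/(3\kappa C_0)$. In case (a),

$$N\Delta+\log N\le(c_2\kappa+1/a)\log n+\log(c_2\log n),$$

so (5) eventually holds. In case (b), $n\ge\delta^{-3}$ and $2Nn\le2N\delta n^2$. Theorem 0.2 bounds the error probability by $(2N\delta)^Cn^{2C}e^{-cN\delta}$, which tends to zero if $C_2$ is large. □

The factor $\log n$ is caused by the estimator. For suitable distance methods, longer loci reduce the number of loci required (Mossel and Roch, 2017). For a direct comparison, consider the following version of GLASS (Mossel and Roch, 2010). For each pair of species, take the smallest proportion of differing sites over all loci. In each triple, group the pair with the smallest value.

Except with probability $Ce^{-cN\delta}$, every pair has a locus with $t_{xy}\le\tau^0_{xy}+\delta/2$. If $S_0$ displays $xy|z$, then $t_{xz},t_{yz}\ge\tau^0_{xy}+\delta$ at every locus. By (P1) and Hoeffding's inequality, the rule therefore fails with probability at most

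$$Ce^{-cN\delta}+CNe^{-cn\delta^2}.$$

Now take a radiation as in Corollary 0.11 with $\delta=(\log N)/N$, and let $n=N^d$ for an integer $d\ge\max\{3,C_0(\kappa+1)\}$. Then (5) holds and the last bound tends to zero. At these polynomial locus lengths, the distance rule is right and ML is wrong, each with probability tending to 1.

### *Unequal Locus Lengths*

All trees on three or four species are paired. Even there, ML can fail if one locus is much longer than the rest.

**Proposition 0.12.** *Fix $\sigma_0$ with $M\ge3$. Suppose that $n_1=n\to\infty$ and $\sum_{i\ge2}n_i=o(\log n)$. With probability tending to 1, the unique ML topology is the topology of $g_1$. This remains true if the model has a single unknown population size shared by all branches.*

*Proof.* Apply Lemma 0.7 to the first locus alone, with $W=\log n$. Give $\sigma$ the topology and times of $g_1$, and let a common rate $\lambda$ tend to infinity. Then $Q_1(\sigma)\to R_1(g_1)=1$. By (P2), the other loci have total likelihood at least $n^{-o(1)}$. Their likelihood never exceeds 1, so it suffices to show that $Q_1(\sigma)\le W^Cn^{-1/2}$ for all $\sigma$ of any other topology.

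Suppose that $\mu_\sigma(B_1)>0$ and that every time $t_j$ of $g_1$ is within $\eta$ of an age in $\sigma$. By Lemma 0.7(a), this pairs the $M-1$ times with the $M-1$ ages. At time $t_j+2\eta$, each $g\in B_1$ has $M-j$ lineages and $\sigma$ has $M-j$ populations. Every population contains a lineage, so the two partitions of the species agree. As this holds for every $j$, the topology of $\sigma$ is that of $g_1$.

For any other topology, then, either $\mu_\sigma(B_1)=0$ or some interval $[t_j-\eta,t_j+\eta]$ contains no age of $\sigma$. In the second case, condition on the lineages present at $t_j-\eta$. Within this interval the total coalescence rate is a constant $\Lambda$ until the next event. Membership in $B_1$ requires that event to fall within $r$ of $t_j$, which has probability at most $2r\Lambda e^{-\Lambda(\eta-r)}\le2r/(\eta-r)$. Lemma 0.7(c) now gives $Q_1(\sigma)\le W^Cn^{-1/2}$. □

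The proposition allows $N\to\infty$. The limiting error probability is the probability that a single gene tree disagrees with the species tree, which is always positive.

## Loci of Arbitrary Length

### *Modified Estimators and Consistency*

The peaks constructed above are narrow and require very small populations. Integrating over the parameters, or bounding them, removes the problem.

**Theorem 0.13.** *Fix $\sigma_0\in\mathcal C_K$. As $N\to\infty$, the following hold uniformly over all locus lengths.*

* *(a) If the supremum in (2) is restricted to $\mathcal C_K$, ML is consistent.*
* *(b) Let $\Pi$ be a fixed proper prior that gives positive mass to every nonempty open set of parameters for $S_0$. Then the posterior probability of $S_0$ tends to 1 in probability.*

*Proof.* (a) The closure of the set of trees in $\mathcal C_K$ with a given wrong topology is compact. Fix $\sigma$ in this closure. The map $\sigma'\mapsto f_{\sigma'}(g)$ is continuous at $\sigma$ for almost every $g$, and it is dominated by the integrable function $C\exp(-c\max t_{xy})$. So for any $\epsilon>0$, there is a neighborhood of $\sigma$ on which $f_{\sigma'}\le f_\sigma+\phi$, where $\phi\ge0$ and $\int\phi\,dg\le\epsilon$.

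For every locus length, $U_i=\int p_g^{\otimes n_i}(f_\sigma+\phi)\,dg$ dominates the likelihoods in this neighborhood. As in (4), $\mathbb E_0\sqrt{U_i/P_0^{n_i}}\le1-c\delta^2+\sqrt\epsilon$. Take $\sqrt\epsilon=c\delta^2/2$ and a finite subcover, which does not depend on the lengths. Markov's inequality then gives an error probability that is exponentially small in $N$.

(b) We follow the testing method of Schwartz (1965). By (3), there is $\gamma>0$ such that every $\sigma$ with a wrong topology changes some pairwise mismatch probability by at least $2\gamma$. Let $G$ be the event that all pairwise mismatch proportions, computed from the first site of each locus, are within $\gamma$ of their true means. Then $\mathbb P_0(G)\to1$, and $\mathbb P_\sigma(G)\le e^{-2\gamma^2N}$ for each such $\sigma$. With $Y(\sigma)=\exp(\mathcal L(\sigma)-\mathcal L(\sigma_0))$, it follows that

$$\mathbb E_0\Big[\mathbf 1_G\int_{S\ne S_0}Y\,d\Pi\Big]\le e^{-2\gamma^2N}. \tag{14}$$

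Let $V$ be the open set of trees with topology $S_0$ such that $\tau^0_v-\beta<\tau_v<\tau^0_v$ and $|\lambda_v-\lambda^0_v|<\beta$ for all $v$. For small $\beta$ and $\sigma\in V$, the density $f_\sigma$ is positive wherever $f_0$ is, and there $f_0/f_\sigma\le C\exp(C\beta\max t_{xy})$. By dominated convergence, we can choose $\beta$ so that $\int f_0^2/f_\sigma\,dg\le e^{\gamma^2}$ throughout $V$.

Cauchy–Schwarz gives $\sum(P_0^n)^2/P_\sigma^n\le\int f_0^2/f_\sigma\,dg$ for every $n$. Hence $\mathbb E_0[1/Y(\sigma)]\le e^{\gamma^2N}$ on $V$, and by Jensen's inequality,

$$\mathbb E_0\Big[\Pi(V)\Big/\int_VY\,d\Pi\Big]\le e^{\gamma^2N}. \tag{15}$$

Apply Markov's inequality to (14) and (15). With probability tending to 1, the posterior odds against $S_0$ are at most $e^{-\gamma^2N/2}/\Pi(V)$. □

## Discussion

We have determined when full-likelihood species tree estimation is consistent for five or more species and loci of equal length. The failures occur under the true model, with a fixed number of parameters and a bounded likelihood. They arise because the likelihood of long loci rewards a tree by about $\frac12\log n$ for each branch that it can collapse onto a coalescence, and tree shapes differ in how many such branches they allow.

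This bears on the comparison that motivated Wascher and Kubatko (2019). Their estimator of site pattern probabilities, which weights loci equally, has variance at most $1/(4N)$ in each entry for any locus lengths. SVDQuartets based on it is therefore consistent whenever the invalid flattenings have rank greater than 10. Corollary 0.10 shows that unrestricted ML has no such guarantee, even for the unrooted tree. Corollary 0.11 and the comparison after it show that ML can also require an unbounded factor more loci than a distance rule.

These results are asymptotic and our constants are large, so we make no claim about how often the peaks dominate in present data sets. A local optimizer may also never find them. The results do show that bounds or priors on the parameters have a statistical role: they provide a guarantee that the global maximum of the likelihood lacks.

We have assumed one sequence per species, a clock, a known substitution model, and no recombination within loci. Within this setting, we have not settled whether ML can be inconsistent for three or four species when all loci have the same length.
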